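\documentclass{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eye}{\mathbb{I}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\opnorm}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\sqnorm}[1]{\|#1\|_{\mathrm{SQ}}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\tDelta}{\widetilde{\Delta}}

\title{Polynomial-Copy Discrimination of Bounded-Rank States\\ with Single-Qubit Measurements}
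\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two pure states of $N$ qubits can be distinguished optimally by measuring one qubit at a time, while two mixed states can hide their difference exponentially well. We show that exponential hiding is impossible at low rank. Any two states of rank at most $r$ and trace distance $\eps$ can be distinguished from $N^{O(r^2\log 2r)}/\eps^2$ copies with adaptive single-qubit measurements. This is polynomial in $N$ for every fixed rank. The same number of copies suffices for tomography in an arbitrary known $r$-dimensional subspace. When only the target has rank $r$ and the unknown state is unrestricted, we obtain state certification with $N^{O(r^2\log N)}/\eps^4$ copies. This remains quasi-polynomial up to polylogarithmic rank, and subexponential up to rank $o(\sqrt N/\log N)$. All three results follow from one inequality between the trace norm and the single-qubit distinguishability norm. Its proof uses a log-determinant potential to reduce the measurement of a block of qubits to a classical problem about large rectangles in a matrix.
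\end{abstract}

\section{Introduction}
In \emph{state certification}, we are given $n$ copies of an unknown $N$-qubit state $\rho$ and must decide whether it equals a known target $\sigma$ or satisfies $\|\rho-\sigma\|_1\ge\eps$. The measurements that are easiest to perform act on one qubit at a time, so it is important to know what they can certify.

The two ends of the rank scale are well studied. For the maximally mixed target, Acharya, Dharmavarapu, Liu and Yu~\cite{ADLY26} showed that the copy complexity under single-qubit measurements is $\tilde\Theta(\sqrt{10}^N/\eps^2)$. For pure targets, Gupta, He and O'Donnell~\cite{GHO26} showed that $O(N/\eps^2)$ copies suffice when each basis may depend on earlier outcomes from the same copy. The authors of~\cite{ADLY26} ask what happens between these ends, under an assumption on the rank.

The obstacle is \emph{data hiding}. Two orthogonal mixed states can give almost the same statistics under every local measurement~\cite{TDL01,EW02}, and the bias can be exponentially small in the number of parties. A target that belongs to such a pair cannot be certified efficiently, even if the tester is told the alternative. Walgate, Short, Hardy and Vedral~\cite{WSHV00} proved that a pair of pure states never hides anything. Their argument does not extend to mixed states. To our knowledge, the general bounds in the literature lose a factor exponential in $N$ even at constant rank~\cite{LW13}.

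We prove that at any fixed rank the loss is at most polynomial in $N$. No assumption is made on the entanglement or the complexity of the states. The bound degrades slowly as the ranks grow, and it stays quasi-polynomial when the rank of one of the two states is unrestricted. This lets us certify every target whose rank is polylogarithmic in $N$ with quasi-polynomially many copies.

\subsection{Problem Setup}
\paragraph{Measurements.} An \emph{adaptive single-qubit measurement} of a set $X$ of qubits measures each qubit of $X$ once, in an orthonormal basis. The next qubit and its basis may depend on the outcomes seen so far. We call such a measurement a \emph{tree} on $X$. Its leaves form an orthonormal basis $\{\ket{x}\}$ of product vectors. For a Hermitian operator $\Delta$, define
\[
\sqnorm{\Delta}=\max\sum_x\big|\bra{x}\Delta\ket{x}\big|,
\]
where the maximum is over trees on all the qubits. Thus $\sqnorm{\rho-\sigma}$ is the largest $\ell_1$ distance between the outcome distributions of $\rho$ and $\sigma$.

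Adaptivity within a copy is not allowed in~\cite{ADLY26}. It is needed here, since without it some pure targets already require $2^{\Omega(N)}$ copies~\cite[Theorem 2]{GHO26}. Our protocols use no adaptivity across copies, no ancillas and no multi-qubit gates.

\paragraph{Tasks.} In \emph{discrimination}, the copies are of one of two known states and we must say which. In \emph{subspace tomography}, $\rho$ is supported on a known subspace and we must output $\hat\rho$ with $\|\hat\rho-\rho\|_1\le\eps$. In \emph{certification}, nothing is assumed about $\rho$. In each task the error probability must be at most $\delta$. Throughout, $N\ge2$, $\eps\in(0,2]$, $\delta\in(0,1/3]$, and logarithms are natural.

\subsection{Results and Contributions}
Our main result is proved in Section~\ref{sec:main}.

\begin{theorem}[Single-Qubit Distinguishability at Low Rank]\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let $1\le r\le R$, and let $\Delta$ be a Hermitian operator on $N$ qubits with at most $r$ negative and at most $R$ positive eigenvalues. Then
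\[
\sqnorm{\Delta}\;\ge\;N^{-C_0r^2\log(2\min\{R,N\})}\,\|\Delta\|_1 .
\]
\end{theorem}

If $\sigma$ has rank at most $r$ and $\rho$ has rank at most $R$, then $\rho-\sigma$ satisfies the hypothesis. Taking $R=r$ and repeating the best tree on every copy gives the following.

\begin{corollary}[Discrimination]\label{cor:disc}
Any two known states of rank at most $r$ with $\|\rho-\sigma\|_1\ge\eps$ can be distinguished by adaptive single-qubit measurements using
\[
n=\frac{N^{O(r^2\log 2r)}}{\eps^2}\log\frac1\delta
\]
copies.
\end{corollary}

In Section~\ref{sec:alg}, we use duality to remove the dependence of the measurement on the pair of states.

\begin{theorem}[Subspace Tomography]\label{thm:tomo}
For every $r$-dimensional subspace $V$, tomography of states supported on $V$ can be performed by adaptive single-qubit measurements using $N^{O(r^2\log 2r)}\eps^{-2}\log(1/\delta)$ copies.
\end{theorem}

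In particular, the logical state of \emph{any} quantum code with a constant number of logical qubits can be learned from polynomially many single-qubit measurements. The same then holds for mixedness and closeness testing inside the code. The case of unrestricted $R$ lets us drop the promise on the support.

\begin{theorem}[Certification]\label{thm:cert}
Every target of rank at most $r$ can be certified by adaptive single-qubit measurements using
\[
n=\frac{N^{O(r^2\log N)}}{\eps^4}\log\frac1\delta
\]
copies.
\end{theorem}

For constant $\eps$ and $\delta$, this is quasi-polynomial when $r=\mathrm{polylog}(N)$, and it is $2^{o(N)}$ when $r=o(\sqrt N/\log N)$. The factor $\log N$ in the exponent is spent only on checking the support. It disappears when an energy measurement can do that job.

\begin{corollary}[Certification in Ground Spaces]\label{cor:ground}
Let $H=\sum_Qc_QQ$ be a known real combination of Pauli observables with $\sum_Q|c_Q|\le1$, ground space of dimension $r$, and spectral gap $\gamma$. Every target supported on the ground space can be certified by adaptive single-qubit measurements using $N^{O(r^2\log 2r)}\gamma^{-2}\eps^{-4}\log(1/\delta)$ copies.
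\end{corollary}

Table~\ref{tab:results} collects the bounds. They are not claimed to be tight. We do not obtain a polynomial bound for certifying all targets of fixed rank, and at $r=1$ the protocol of~\cite{GHO26} is better than Theorem~\ref{thm:cert}. We count copies only. Finding the measurements may require computing with the full description of the states.

\begin{table}[h]
\def\arraystretch{1.6}
\centering
\begin{tabular}{|c|c|c|}
\hline
Task & Rank one & Rank $r$ (this paper)\\ \hline
Discrimination & $\Theta(1/\eps^2)$ \cite{WSHV00,VSPM01} & $N^{O(r^2\log 2r)}/\eps^2$\\ \hline
Subspace tomography & trivial & $N^{O(r^2\log 2r)}/\eps^2$\\ \hline
Certification & $O(N/\eps^2)$ \cite{GHO26} & $N^{O(r^2\log N)}/\eps^4$\\ \hline
\end{tabular}
\caption{Worst-case copy complexity under adaptive single-qubit measurements, for constant $\delta$.}
\label{tab:results}
\end{table}

\subsection{Related Work}
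\paragraph{Local discrimination and data hiding.}
Local measurements with classical communication distinguish two orthogonal pure states perfectly~\cite{WSHV00}, and two arbitrary pure states optimally~\cite{VSPM01}. Data hiding was introduced for two parties in~\cite{TDL01} and for many parties in~\cite{EW02}. It is generic for states of high rank~\cite{AL15}, and tight bounds for multipartite Werner states were found recently~\cite{ABL26}. Norms such as $\sqnorm{\cdot}$ were studied systematically in~\cite{MWW09}. The closest result to Theorem~\ref{thm:main} is due to Lancien and Winter~\cite{LW13}. For $N$ parties of any dimensions, they show that independent Haar-random bases achieve $\ell_1$ bias at least $18^{-N/2}\|\Delta\|_2$. That bound depends mildly on the rank and exponentially on $N$, while ours has the opposite behavior.

\paragraph{Quantum state certification.}
With unrestricted measurements, certification in dimension $d$ takes $\Theta(d/\eps^2)$ copies~\cite{BOW19}. With arbitrary single-copy measurements, a rank-$r$ target needs only $\tilde O(r^{3/2}/\eps^2)$ copies~\cite{CLO22,SST26}. These protocols begin by measuring projectors onto eigenspaces of the target, which a single-qubit tester cannot do. Single-qubit mixedness testing was settled up to polynomial factors in~\cite{ADLY26}.

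\paragraph{Single-qubit certification of pure states.}
Huang, Preskill and Soleimanifar~\cite{HPS25} certified almost all pure states with non-adaptive single-qubit measurements. Later work made such tests robust and copy-optimal~\cite{CLSW26,CLS26,DLH26} and determined their exact tolerance~\cite{CB26}. The adaptive protocol of~\cite{GHO26} handles every pure state. Our only measurement primitive, Lemma~\ref{lem:balance}, is a special case of the constructions in~\cite{WSHV00,GHO26}.

\paragraph{Conditioning arguments.}
The idea that conditioning on a few blocks makes the next block uninformative comes from the pinning lemma~\cite{Mon08,RT12}. Its quantum form underlies the general results on quantum Darwinism~\cite{BPH15,QR21}. Lemma~\ref{lem:stable} is a variant that uses the log-determinant in place of the entropy. Separating a point set by a random projection, as in Lemma~\ref{lem:sep}, is standard in graph partitioning; see~\cite{ARV09}.

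\section{Technical Overview}
\subsection{Balancing Two Pieces}
The difference of two pure states can be written as $uv^\dagger+vu^\dagger$. Consider the term $uv^\dagger$. If we measure some qubits and see $x$, it becomes $u_xv_x^\dagger$, whose norm is $\|u_x\|\|v_x\|$. The sum of these norms does not decrease as long as $u$ and $v$ have the same outcome distribution. This can always be arranged one qubit at a time.

At higher rank there are several such terms. A single qubit has too few degrees of freedom to balance all of them, and balancing one does not stop the others from cancelling it. We therefore need a way to isolate two pieces of the operator whose interference cannot be cancelled.

\subsection{Unmeasured Qubits as Labels}
We use the qubits that have not been measured yet. Split the qubits into $O(r)$ blocks. Suppose we measure only the block $X$, and write the remaining operator $\Delta_x$ as a block matrix in a basis $\{\ket y\}$ of some other blocks. We call the $y$'s \emph{labels}. They appear only in the analysis. Different blocks $(y,z)$ of this matrix add in Hilbert--Schmidt norm, so they cannot cancel.

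Each label comes with an $r\times r$ Gram matrix, which records what is left of the negative eigenspace of $\Delta$. Conditioning on more outcomes can make this matrix collapse in some direction, but it has only $r$ directions to lose. Hence there is a choice of $X$ and of the labels for which most Gram matrices are \emph{stable}: no tree on $X$ is likely to collapse them further.

For stable labels the problem is classical. Suppose that the block $(y,z)$ is large for \emph{every} pair in a rectangle $\cY\times\cZ$. We balance $\cY$ against $\cZ$. We have no control over which labels survive together, but every surviving pair contributes. Such a rectangle is found by rounding vectors in $\C^r$ to a net. The positive part of $\Delta$ may have too large a dimension for a net, and there we use its sign together with a random projection.

\subsection{Why Polynomial?}
Let $D=\min\{R,N\}$. The net has precision $1/\mathrm{poly}(D)$, so one round loses a factor $(2D)^{O(r)}$. For bounded ranks this is a constant, however many qubits the block contains. Each round removes an $\Omega(1/r)$ fraction of the qubits and does not increase the number of positive or negative eigenvalues. After $O(r\log N)$ rounds only $O(r)$ qubits remain, and the total loss is
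\[
\big((2D)^{O(r)}\big)^{O(r\log N)}=N^{O(r^2\log 2D)}.
\]

\section{Preliminaries}
\subsection{Norms and compressions}
We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\opnorm{\cdot}$ for the trace, Hilbert--Schmidt and operator norms. Let $\ket x$ be a unit vector on a set $X$ of qubits. For an operator $\Delta$ on all the qubits, and a matrix $A$ whose columns are vectors on all the qubits, put
\[
\Delta_x=(\bra x\otimes\eye)\,\Delta\,(\ket x\otimes\eye),\qquad A_x=(\bra x\otimes\eye)A .
\]
A subscript $yx$ refers to the vector $\ket y\otimes\ket x$ on two disjoint sets. By Cauchy interlacing, $\Delta_x$ has no more positive and no more negative eigenvalues than $\Delta$.

\begin{definition}[Retained norm]
For Hermitian $\Delta$, let $\Gamma_X(\Delta)=\max\sum_x\|\Delta_x\|_1$, where the maximum is over trees on $X$.
\end{definition}
This is a seminorm, and $|\Tr\Delta|\le\Gamma_X(\Delta)\le\|\Delta\|_1$. A tree on $X$ can be continued differently after each outcome, so every tree on $X$ satisfies
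\begin{equation}\label{eq:continue}
\sqnorm{\Delta}\ge\sum_x\sqnorm{\Delta_x}.
\end{equation}

\subsection{Single-qubit measurements}
\begin{lemma}[Balancing~\cite{WSHV00,GHO26}]\label{lem:balance}
For any two states on $X$, there is a tree on $X$ under which they have the same outcome distribution.
\end{lemma}
\begin{proof}
Their difference $T$ is traceless, so its reduced operator on the first qubit is a real combination of the three Pauli matrices. Measure that qubit along a Bloch axis orthogonal to this combination. For both outcomes the compression of $T$ is traceless, and we recurse. At each leaf, $\bra xT\ket x=0$.
\end{proof}

\begin{lemma}[Few Qubits]\label{lem:few}
Every Hermitian $\Delta$ on $m$ qubits satisfies $\sqnorm{\Delta}\ge2^{-m}\|\Delta\|_1$.
\end{lemma}
\begin{proof}
Each of the $4^m$ Pauli observables $Q$ is diagonal in a product basis with entries $\pm1$, so $|\Tr(Q\Delta)|\le\sqnorm\Delta$. Therefore $\|\Delta\|_1^2\le2^m\|\Delta\|_2^2=\sum_Q\Tr(Q\Delta)^2\le4^m\sqnorm\Delta^2$.
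\end{proof}

\subsection{Matrix inequalities}
By polar decomposition, $AMB^\dagger$ has the same nonzero singular values as $(A^\dagger A)^{1/2}M(B^\dagger B)^{1/2}$. If $H\succeq\lambda G\succeq0$ and $H'\succeq\lambda G'\succeq0$ for some $\lambda>0$, then
\begin{equation}\label{eq:mono}
\opnorm{H^{1/2}MH'^{1/2}}\ge\lambda\,\opnorm{G^{1/2}MG'^{1/2}} .
\end{equation}
This follows by using $\opnorm{H^{1/2}Y}^2=\opnorm{Y^\dagger HY}$ on each side in turn.

\begin{lemma}[Aligning Factors]\label{lem:align}
Let $B$ and $C$ have the same number of rows, and $r$ and $R\ge r$ columns respectively. There is an $r\times R$ matrix $U$ with $UU^\dagger=\eye$ and $\|C-BU\|_2^2\le\|CC^\dagger-BB^\dagger\|_1$.
\end{lemma}
\begin{proof}
Put $P=CC^\dagger$ and $Q=BB^\dagger$. By the singular value decomposition of $C^\dagger B$, we can choose $U$ with $UU^\dagger=\eye$ and
\[
\Tr(C^\dagger BU)=\|C^\dagger B\|_1=\|\sqrt P\sqrt Q\|_1\ge\Tr(\sqrt P\sqrt Q).
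\]
Then $\|C-BU\|_2^2\le\|\sqrt P-\sqrt Q\|_2^2\le\|P-Q\|_1$. The last step is the Powers--St{\o}rmer inequality~\cite{PS70}.
\end{proof}

\section{Distinguishing Low-Rank States}\label{sec:main}
In this section we prove Theorem~\ref{thm:main}. If $r>N$, it follows from Lemma~\ref{lem:few}. We therefore assume $r\le N$ and fix the parameters
\begin{equation}\label{eq:params}
D=\min\{R,N\},\qquad K=8000r+1,\qquad\kappa=\frac1{4r^2},\qquad\theta=\frac{\kappa}{1280\sqrt D},\qquad\lambda=\frac{\theta^2}{7}.
\end{equation}
Note that $r\le D$. The main step is to show that one of any $K$ blocks can be measured at a cost that depends only on $r$ and $D$.

\begin{proposition}[Measuring One Block]\label{prop:block}
Let $\Delta$ be a Hermitian operator on $m\le N$ qubits with at most $r$ negative and at most $R$ positive eigenvalues. For every partition of the qubits into nonempty blocks $X_1,\dots,X_K$, there is a $j$ with
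\[
\Gamma_{X_j}(\Delta)\ge\theta^{29r}\|\Delta\|_1 .
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $c=\theta^{29r}$ and $a=2K\log(1/c)$. Since $r\le D$, we have $a=O(r^2\log2D)$. We show by induction on $m\in\{1,\dots,N\}$ that every $\Delta$ as in Proposition~\ref{prop:block} satisfies
\[
\sqnorm\Delta\ge2^{-K}m^{-a}\|\Delta\|_1 .
\]
For $m<K$ this follows from Lemma~\ref{lem:few}. For $m\ge K$, use blocks of size at least $\lfloor m/K\rfloor\ge m/(2K)$. Measure the block given by Proposition~\ref{prop:block} with an optimal tree. Each $\Delta_x$ satisfies the same eigenvalue bounds and acts on $m'$ qubits, where $1\le m'\le me^{-1/(2K)}$. By~\eqref{eq:continue} and the induction hypothesis,
\[
\sqnorm\Delta\ge2^{-K}m^{-a}e^{a/(2K)}\sum_x\|\Delta_x\|_1\ge2^{-K}m^{-a}e^{a/(2K)}c\,\|\Delta\|_1=2^{-K}m^{-a}\|\Delta\|_1 .
\]
Take $m=N$ and use $2^{-K}\ge N^{-K}$.
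\end{proof}

The proof of Proposition~\ref{prop:block} uses three lemmas, given in the next three subsections.

\subsection{Stable Labels}\label{sec:stable}
Fix the partition $X_1,\dots,X_K$. Let $A$ be an isometry from $\C^r$ into the $m$-qubit space, and let $\psi$ be a unit vector in that space. All probabilities below refer to the state
\[
\omega=\frac12\,\psi\psi^\dagger+\frac1{2r}AA^\dagger .
\]
For an outcome $y$ of a tree on some of the qubits, define
\[
p(y)=\Tr\omega_y,\qquad G_y=\frac{A_y^\dagger A_y}{p(y)},\qquad H_y=G_y+\lambda^4\,\eye .
\]
If $p(y)=0$, then $A_y=0$ and $\psi_y=0$, and we ignore this outcome. Since $AA^\dagger\preceq2r\omega$, we have $\Tr G_y\le2r$. For a tree on further qubits, write $p(x|y)=p(yx)/p(y)$. From $\sum_xA_{yx}^\dagger A_{yx}=A_y^\dagger A_y$ we get
\begin{equation}\label{eq:mart}
\sum_xp(x|y)H_{yx}=H_y .
\end{equation}

\begin{definition}[Stable label]
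Let $y$ be an outcome of a tree on $X_1\cup\dots\cup X_{j-1}$. We call $y$ \emph{stable} if, for every tree on $X_j$,
\[
\Pr_{x\sim p(\cdot|y)}\big[H_{yx}\succeq\lambda H_y\big]\ge\frac34 .
\]
\end{definition}

\begin{lemma}[Stabilization]\label{lem:stable}
There are $j\in\{2,\dots,K\}$ and a tree on $X_1\cup\dots\cup X_{j-1}$ whose outcome is unstable with probability at most $1/200$. The tree begins by measuring $X_1$ in the computational basis.
\end{lemma}
\begin{proof}
Measure $X_1$ in the computational basis and extend the tree one block at a time. If the current outcome $y$ is unstable, continue with a tree on the next block that violates the definition. Otherwise continue with any tree. Let $q_j$ be the probability that the outcome on $X_1\cup\dots\cup X_{j-1}$ is unstable.

We track $\E\log\det H$. For a step from $y$ to $yx$, let $z_1,\dots,z_r>0$ be the eigenvalues of $H_y^{-1/2}H_{yx}H_y^{-1/2}$. By~\eqref{eq:mart}, $\E_x\sum_iz_i=r$, and so
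\[
\log\det H_y-\E_x\log\det H_{yx}=\E_x\sum_{i=1}^r\big(z_i-1-\log z_i\big).
\]
Every term on the right is non-negative. If $y$ is unstable, then some $z_i$ is below $\lambda$ with probability more than $1/4$. In that case the right side is at least $\frac14(\log(1/\lambda)-1)\ge\frac18\log(1/\lambda)$.

Before any measurement, $\log\det H=r\log(1+\lambda^4)\le r\log(1/\lambda)$. At all times, $\log\det H\ge-4r\log(1/\lambda)$. Hence $\frac18\sum_{j=2}^Kq_j\le5r$, and some $q_j$ is at most $40r/(K-1)=1/200$.
\end{proof}

From now on, $X=X_j$ is the block given by Lemma~\ref{lem:stable}. The \emph{labels} $y,z$ range over the leaves of the tree given there.

\subsection{From Rectangles to Measurements}
We consider Hermitian operators whose blocks in the label basis factor through $A$:
\begin{equation}\label{eq:form}
\tDelta=\sum_{y,z}\ket y\bra z\otimes A_yM_{yz}A_z^\dagger,\qquad M_{yz}\in\C^{r\times r},\qquad\opnorm{M_{yz}}\le2 .
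\end{equation}

\begin{lemma}[Rectangles Survive]\label{lem:survive}
Let $\tDelta$ have the form~\eqref{eq:form} and let $\tau\ge14\sqrt r\,\lambda$. Let $\cY$ and $\cZ$ be nonempty sets of stable labels such that $\opnorm{G_y^{1/2}M_{yz}G_z^{1/2}}\ge\tau$ for all $y\in\cY$ and $z\in\cZ$. Then
\[
\Gamma_X(\tDelta)\ge\frac{\lambda\tau}{4}\sqrt{p(\cY)\,p(\cZ)} .
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:balance} to the reduced states on $X$ of $\sum_{y\in\cY}\omega_y/p(\cY)$ and $\sum_{z\in\cZ}\omega_z/p(\cZ)$. This gives one tree on $X$ and a distribution $w$ with
\[
\sum_{y\in\cY}p(yx)=p(\cY)\,w(x),\qquad\sum_{z\in\cZ}p(zx)=p(\cZ)\,w(x).
\]
Say that a label $y$ is \emph{good for $x$} if $p(yx)>0$ and $H_{yx}\succeq\lambda H_y$. For $w(x)>0$, let $\alpha(x)$ and $\alpha'(x)$ be the fractions of these two sums that come from labels good for $x$. By stability, both have mean at least $3/4$ under $w$. Since they lie in $[0,1]$,
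\begin{equation}\label{eq:both}
\sum_xw(x)\sqrt{\alpha(x)\alpha'(x)}\ge\sum_xw(x)\big(\alpha(x)+\alpha'(x)-1\big)\ge\frac12 .
\end{equation}

Suppose $y\in\cY$ and $z\in\cZ$ are both good for $x$. Then $H_{yx}\succeq\lambda G_y$ and $H_{zx}\succeq\lambda G_z$, so~\eqref{eq:mono} gives $\opnorm{H_{yx}^{1/2}M_{yz}H_{zx}^{1/2}}\ge\lambda\tau$. For every outcome we have $\opnorm{H^{1/2}-G^{1/2}}\le\lambda^2$ and $\opnorm{G^{1/2}}\le\opnorm{H^{1/2}}\le\sqrt{3r}$. Replacing $H$ by $G$ on both sides therefore gives
\[
\opnorm{G_{yx}^{1/2}M_{yz}G_{zx}^{1/2}}\ge\lambda\tau-4\sqrt{3r}\,\lambda^2\ge\frac{\lambda\tau}2 .
\]
The $(y,z)$ block of $\tDelta_x$ is $A_{yx}M_{yz}A_{zx}^\dagger$. Keeping only the good pairs in $\cY\times\cZ$,
\[
\|\tDelta_x\|_2^2=\sum_{y,z}p(yx)\,p(zx)\,\big\|G_{yx}^{1/2}M_{yz}G_{zx}^{1/2}\big\|_2^2
\ge\Big(\frac{\lambda\tau}2\Big)^2p(\cY)\,p(\cZ)\,w(x)^2\alpha(x)\alpha'(x).
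\]
Take square roots, use $\|\cdot\|_1\ge\|\cdot\|_2$, and sum over $x$ using~\eqref{eq:both}.
\end{proof}

\subsection{Finding a Rectangle}
The third lemma is classical. We defer its proof to Appendix~\ref{app:rect}.

\begin{lemma}[Large Rectangles]\label{lem:rect}
Let $S$ be a set of at most $4^N$ elements with weights $\pi(s)\ge0$ of total at most $1$. Let $a_s\in\C^r$ and $b_s\in\C^R$ satisfy $\|a_s\|=\|b_s\|\le1$, and put $k(s,t)=b_s^\dagger b_t-a_s^\dagger a_t$. Suppose that
\[
\sum_{s,t\in S}\pi(s)\pi(t)\,|k(s,t)|^2\ge\kappa^2 .
\]
Then there are $S_1,S_2\subseteq S$, each of weight at least $\theta^{4r+5}$, such that $|k(s,t)|\ge\theta^2$ for all $s\in S_1$ and $t\in S_2$.
\end{lemma}

\subsection{Measuring One Block}
\begin{proof}[Proof of Proposition~\ref{prop:block}]
We may assume $\opnorm\Delta=1$. Put $\zeta=\theta^{14r}$ and $\eta=\zeta^2/(36r)$. It suffices to find a block with $\Gamma_{X_j}(\Delta)\ge\eta$. Indeed, the negative eigenvalues of $\Delta$ have total modulus at most $r$, so for such a block
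\[
\|\Delta\|_1\le|\Tr\Delta|+2r\le\frac{3r}{\eta}\,\Gamma_{X_j}(\Delta),
\]
and $\eta/(3r)=\theta^{28r}/(108r^2)\ge\theta^{29r}$.

Write $\Delta=CC^\dagger-BB^\dagger$, where $C$ has $R$ columns, $B=A\Lambda^{1/2}$, the matrix $A$ is an isometry from $\C^r$, and $0\preceq\Lambda\preceq\eye$. Such an isometry exists because $m\ge K>r$. Let $\psi$ be a unit eigenvector of $\Delta$ with eigenvalue $\pm1$.

\paragraph{Replacing the positive part.}
Let $v$ range over the computational basis of $X_1$. If $\sum_v\|\Delta_v\|_1\ge\eta$, then $X_1$ is the block we want. Assume otherwise. Since $\Delta_v=C_vC_v^\dagger-B_vB_v^\dagger$, Lemma~\ref{lem:align} gives matrices $U_v$ with $U_vU_v^\dagger=\eye$ and $\sum_v\|C_v-B_vU_v\|_2^2\le\eta$. Define
\[
\widetilde C=\sum_v\ket v\otimes B_vU_v,\qquad\tDelta=\widetilde C\widetilde C^\dagger-BB^\dagger .
\]
Then $\|C-\widetilde C\|_2\le\sqrt\eta$ and $\|\widetilde C\|_2=\|B\|_2\le\sqrt r$. Hence
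\begin{equation}\label{eq:close}
\|\Delta-\tDelta\|_1\le\|C-\widetilde C\|_2\big(\|C\|_2+\|\widetilde C\|_2\big)\le3\sqrt{r\eta}=\frac\zeta2 .
\end{equation}

Apply Lemma~\ref{lem:stable} with this $A$ and $\psi$ to obtain the block $X$ and the labels. Each label $y$ begins with some $v$, and we write $U_y=U_v$. Then $\tDelta$ has the form~\eqref{eq:form} with
\[
M_{yz}=\Lambda^{1/2}\big(U_yU_z^\dagger-\eye\big)\Lambda^{1/2}.
\]

\paragraph{The stable labels carry the signal.}
Let $P=\sum_{y\text{ stable}}\ket y\bra y\otimes\eye$. Since $\psi\psi^\dagger\preceq2\omega$, we have $\|\psi-P\psi\|^2\le1/100$. Thus $|\psi^\dagger P\Delta P\psi|\ge1-2/10$. Together with~\eqref{eq:close}, this gives $\|P\tDelta P\|_2\ge1/2$, that is,
\begin{equation}\label{eq:signal}
\sum_{y,z\text{ stable}}p(y)\,p(z)\,\big\|G_y^{1/2}M_{yz}G_z^{1/2}\big\|_2^2\ge\frac14 .
\end{equation}

\paragraph{Choosing the rectangle.}
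Let $S$ be the set of pairs $s=(y,i)$ with $y$ stable and $i\in[r]$, so that $|S|\le r2^m\le4^N$. With $e_i$ the standard basis of $\C^r$, define
\[
\pi(s)=\frac{p(y)}r,\qquad a_s=\frac{\Lambda^{1/2}G_y^{1/2}e_i}{\sqrt{2r}},\qquad b_s=U_y^\dagger a_s .
\]
Then $\|a_s\|=\|b_s\|\le1$. For $s=(y,i)$ and $t=(z,i')$, the number $2r\,k(s,t)$ is the $(i,i')$ entry of $G_y^{1/2}M_{yz}G_z^{1/2}$. By~\eqref{eq:signal},
\[
\sum_{s,t}\pi(s)\pi(t)|k(s,t)|^2\ge\frac1{16r^4}=\kappa^2 .
\]
Lemma~\ref{lem:rect} now gives sets $S_1$ and $S_2$. Let $\cY$ and $\cZ$ be the sets of labels that occur in them. Then $p(\cY),p(\cZ)\ge\theta^{4r+5}$. For every $(y,z)\in\cY\times\cZ$, the matrix $G_y^{1/2}M_{yz}G_z^{1/2}$ has an entry of modulus at least $\tau=2r\theta^2$, and $\tau\ge14\sqrt r\,\lambda$. By Lemma~\ref{lem:survive},
\[
\Gamma_X(\tDelta)\ge\frac{\theta^4}{14}\,\theta^{4r+5}\ge\theta^{4r+10}\ge\zeta .
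\]
Finally, \eqref{eq:close} gives $\Gamma_X(\Delta)\ge\zeta/2\ge\eta$.
\end{proof}

\begin{remark}[Larger local dimensions]
With $R$ in place of $\min\{R,N\}$, Theorem~\ref{thm:main} holds for $N$ parties of arbitrary finite dimensions. Take $D=R$ in~\eqref{eq:params}. Then neither $r\le N$ nor the bound on $|S|$ is needed, and qubits are used only in Lemmas~\ref{lem:balance} and~\ref{lem:few}. The first holds in any dimension, because a traceless Hermitian matrix has zero diagonal in the Fourier transform of its eigenbasis. The second is replaced by the bound $18^{-m/2}\|\Delta\|_2\ge18^{-m/2}(2R)^{-1/2}\|\Delta\|_1$ of~\cite{LW13}.
\end{remark}

\section{Algorithms for Tomography and Certification}\label{sec:alg}
Let $\cW$ be the convex hull of the operators $\sum_xc_x\ket x\bra x$, where $\{\ket x\}$ is a tree on all $N$ qubits and $c_x\in[-1,1]$. This set is compact and symmetric, its elements have operator norm at most $1$, and
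\[
\sqnorm\Delta=\max_{W\in\cW}\Tr(W\Delta).
\]
For $W\in\cW$, we can draw a tree from the convex combination, measure one copy of $\rho$, and output $c_x$. The output lies in $[-1,1]$ and has mean $\Tr(W\rho)$. By Hoeffding's inequality, $O(\alpha^{-2}\log(1/\delta))$ copies estimate $\Tr(W\rho)$ to within $\alpha$.

We write
\[
h=N^{-C_0r^2\log2r},\qquad h'=N^{-C_0r^2\log2N}
\]
for the factors that Theorem~\ref{thm:main} guarantees when $R=r$ and when $R$ is unrestricted.

\begin{proof}[Proof of Corollary~\ref{cor:disc}]
Some $W\in\cW$ has $\Tr(W\rho)-\Tr(W\sigma)\ge h\eps$. Estimate its mean to within $h\eps/3$.
\end{proof}

\subsection{Tomography in a Known Subspace}
Let $V$ be an $r$-dimensional subspace with projector $\Pi$, and let $\Pi^\perp=\eye-\Pi$.

\begin{lemma}[Observables on a Subspace]\label{lem:logical}
For every Hermitian $O$ supported on $V$ with $\opnorm O\le1$, there is $W\in\cW$ with $\Pi W\Pi=hO$.
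\end{lemma}
\begin{proof}
Otherwise $hO$ can be strictly separated from the compact convex set $\Pi\cW\Pi$. This gives a Hermitian $\Delta$ supported on $V$ with $\sqnorm\Delta<h\Tr(O\Delta)\le h\|\Delta\|_1$, which contradicts Theorem~\ref{thm:main}.
\end{proof}

Fix a Hilbert--Schmidt orthonormal basis $O_1,\dots,O_{r^2}$ of the Hermitian operators on $V$, and let $W_1,\dots,W_{r^2}$ be given by Lemma~\ref{lem:logical}.

\begin{proof}[Proof of Theorem~\ref{thm:tomo}]
Let $\alpha=\eps/(8r^{3/2})$. Estimate each $\Tr(W_i\rho)$ to within $h\alpha$, with failure probability $\delta/(2r^2)$. Call the estimates $\hat w_i$ and output
\begin{equation}\label{eq:estimator}
\hat\rho=\frac1h\sum_i\hat w_iO_i .
\end{equation}
If $\rho$ is supported on $V$, then $\Tr(W_i\rho)=h\Tr(O_i\rho)$. Each coefficient of $\hat\rho$ is then correct to within $\alpha$, so $\|\hat\rho-\rho\|_1\le\sqrt r\,\|\hat\rho-\rho\|_2\le r^{3/2}\alpha\le\eps$. The number of copies is $O(r^5h^{-2}\eps^{-2}\log(2r/\delta))$.
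\end{proof}

\subsection{Testing the Support}
\begin{definition}[Support test]
A \emph{support test} for $V$ with gap $g\in(0,1]$ is an operator $W\in\cW$ with $W\Pi=0$ and $W\succeq g\,\Pi^\perp$.
\end{definition}

\begin{lemma}[Every Subspace Has a Support Test]\label{lem:support}
Every $r$-dimensional subspace has a support test with gap $h'$.
\end{lemma}
\begin{proof}
If $V$ is the whole space, take $W=0$. Otherwise, let $\mathcal K$ be the convex set of Hermitian $\Delta$ for which $\Pi^\perp\Delta\Pi^\perp$ is a density matrix. Each such $\Delta$ is non-negative on a subspace of codimension $r$, so it has at most $r$ negative eigenvalues. It also has $\|\Delta\|_1\ge1$. By Theorem~\ref{thm:main} and the minimax theorem~\cite{Sio58}, which applies because $\cW$ is compact,
\[
\max_{W\in\cW}\inf_{\Delta\in\mathcal K}\Tr(W\Delta)=\inf_{\Delta\in\mathcal K}\sqnorm\Delta\ge h' .
\]
Let $W$ attain the maximum. The set $\mathcal K$ is invariant under adding $\Pi Z+Z^\dagger\Pi$ for any matrix $Z$. Since the infimum is finite, $W\Pi=0$. Taking $\Delta$ to be a pure state in $V^\perp$ then shows $W\succeq h'\Pi^\perp$.
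\end{proof}

\subsection{The Certification Protocol}
Let $\sigma$ be supported on $V$, and let $W$ be a support test for $V$ with gap $g$. Put $\alpha=\eps/(8r^{3/2})$ and $\ell=(h\alpha/2)^2$.

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{Algorithm 1} Low-Rank Certifier
\begin{enumerate}
\item Estimate $\Tr(W\rho)$ to within $g\ell/3$, with failure probability $\delta/2$. If the estimate exceeds $g\ell/2$, return \texttt{Reject}.
\item Compute $\hat\rho$ as in~\eqref{eq:estimator}.
\item Return \texttt{Accept} if $\|\hat\rho-\sigma\|_1\le\eps/2$, and \texttt{Reject} otherwise.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{proposition}[Certification from a Support Test]\label{prop:cert}
Algorithm~1 certifies $\sigma$ using $N^{O(r^2\log2r)}g^{-2}\eps^{-4}\log(1/\delta)$ copies.
\end{proposition}
\begin{proof}
Step~1 uses $O(r^6g^{-2}h^{-4}\eps^{-4}\log(1/\delta))$ copies, and Step~2 uses as many as in Theorem~\ref{thm:tomo}. Assume that all estimates are accurate, which happens with probability at least $1-\delta$.

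If $\rho=\sigma$, then $\Tr(W\rho)=0$ and Step~1 passes. Whenever Step~1 passes, $g\Tr(\Pi^\perp\rho)\le\Tr(W\rho)\le g\ell$. Writing $\rho-\Pi\rho\Pi=\Pi^\perp\rho+\Pi\rho\Pi^\perp$ and applying Cauchy--Schwarz to each term gives
\[
\|\rho-\Pi\rho\Pi\|_1\le2\sqrt\ell=h\alpha .
\]
Hence $\hat w_i/h$ is within $2\alpha$ of $\Tr(O_i\Pi\rho\Pi)$ for every $i$, and
\[
\|\hat\rho-\rho\|_1\le2\alpha r^{3/2}+h\alpha\le\frac{3\eps}8 .
\]
So Step~3 accepts if $\rho=\sigma$ and rejects if $\|\rho-\sigma\|_1\ge\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cert} and Corollary~\ref{cor:ground}]
For Theorem~\ref{thm:cert}, let $V$ be the support of $\sigma$ and use Lemma~\ref{lem:support} in Proposition~\ref{prop:cert}.

For Corollary~\ref{cor:ground}, let $V$ be the ground space and $E_0\in[-1,1]$ the ground energy. Every Pauli observable, including the identity, lies in $\cW$. Hence $W=(H-E_0\eye)/2$ lies in $\cW$, and it is a support test with gap $\gamma/2$.
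\end{proof}

\section*{Conclusion}
We have shown that states of bounded rank can hide their difference from adaptive single-qubit measurements by at most a polynomial factor. The same inequality gives tomography in any known subspace of small dimension, and certification of any target of small rank. We leave the following questions open.

\paragraph{Dependence on the Number of Qubits.} For two pure states nothing is lost at all. We do not know whether the factor in Theorem~\ref{thm:main} can be made independent of $N$ when $r$ and $R$ are fixed. We also do not know whether every subspace of fixed dimension has a support test with gap $1/\mathrm{poly}(N)$. By Proposition~\ref{prop:cert}, that would make certification polynomial at every fixed rank.

\paragraph{Dependence on the Rank.} Our proof asks for a rectangle on which every entry is large, and it pays exponentially in $r$ to find one. A bound that is useful at rank $\mathrm{poly}(N)$ seems to require some control over which labels survive together under a balanced measurement.

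\appendix
\section{Additional Proofs for Large Rectangles}\label{app:rect}
We use the parameters in~\eqref{eq:params}.

\subsection{Concentration or Separation}
\begin{lemma}\label{lem:sep}
Let $\pi$ be a probability distribution on a set $S$ of at most $4^N$ elements, and let $b_s\in\C^R$ for $s\in S$. For any $u>0$ and $\beta\in(0,1)$, at least one of the following holds.
\begin{enumerate}
\item There is a set of probability at least $1-\beta$ on which the vectors $b_s$ have diameter at most $2u$.
\item There are sets $S_1,S_2$, each of probability at least $\beta/8$, with $\|b_s-b_t\|\ge u/(20\sqrt D)$ for all $s\in S_1$ and $t\in S_2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose the first statement fails. Then every ball of radius $u$ has probability less than $1-\beta$. So for independent $s,t\sim\pi$,
\[
q_0=\Pr\big[\|b_s-b_t\|>u\big]>\beta .
\]
Identify $\C^R$ with $\mathbb R^{2R}$. Let $w$ be a standard Gaussian vector, and put
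\[
\xi_s=\langle w,b_s\rangle,\qquad q(w)=\Pr_{s,t}\big[\|b_s-b_t\|>u\text{ and }|\xi_s-\xi_t|\ge u/2\big].
\]
A standard normal variable has modulus at least $1/2$ with probability more than $0.6$, so $\E q(w)\ge0.6\,q_0$. Since $q(w)\le q_0$, we have $q(w)\ge q_0/2$ with probability at least $1/5$.

Next consider the event
\begin{equation}\label{eq:lip}
|\xi_s-\xi_t|\le5\sqrt D\,\|b_s-b_t\|\qquad\text{for all }s,t\in S .
\end{equation}
If $D=R$, it fails with probability at most $\Pr[\|w\|^2>25R]\le2/25$, by Markov's inequality. If $D=N$, it fails with probability at most $|S|^2e^{-25N/2}\le2/25$, by a union bound. We can therefore fix $w$ such that~\eqref{eq:lip} holds and $q(w)\ge\beta/2$.

Let $\mu$ be a median of $\xi$. If $|\xi_s-\xi_t|\ge u/2$, then one of the two values is at distance at least $u/4$ from $\mu$. Hence $\Pr[|\xi_s-\mu|\ge u/4]\ge\beta/4$. After changing the signs of $w$ and $\mu$ if necessary, $S_1=\{s:\xi_s\ge\mu+u/4\}$ has probability at least $\beta/8$. The set $S_2=\{s:\xi_s\le\mu\}$ has probability at least $1/2$. The bound on their distance follows from~\eqref{eq:lip}.
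\end{proof}

\subsection{The Rectangle Lemma}
\begin{proof}[Proof of Lemma~\ref{lem:rect}]
Put $\beta=\kappa^2/32$ and $u=\kappa/32$. Then $\beta\ge\theta^2$ and $u/(20\sqrt D)=2\theta$.

The unit ball of $\C^r$ has a $(\theta/2)$-net of size at most $(1+4/\theta)^{2r}\le\theta^{-4r}$. We can therefore partition $S$ into at most $\theta^{-4r}$ \emph{cells}, on each of which the vectors $a_s$ have diameter at most $\theta$. Call a cell \emph{heavy} if its weight is at least $\beta\theta^{4r}$. The other cells have total weight at most $\beta$. Apply Lemma~\ref{lem:sep} to each heavy cell with its normalized weights.

\paragraph{Some heavy cell is separated.} Let $S_1,S_2$ be the two subsets of this cell. Each has weight at least $\beta^2\theta^{4r}/8\ge\theta^{4r+5}$. Since $\|a_s\|=\|b_s\|$ for every $s$, all $s\in S_1$ and $t\in S_2$ satisfy
\[
-2\operatorname{Re}k(s,t)=\|b_s-b_t\|^2-\|a_s-a_t\|^2\ge4\theta^2-\theta^2 .
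\]
Thus $|k(s,t)|\ge\theta^2$ on $S_1\times S_2$.

\paragraph{Every heavy cell is concentrated.} Each heavy cell then has a \emph{core}, which carries at least a $1-\beta$ fraction of its weight and on which the $b_s$ have diameter at most $2u$. The elements outside all cores have total weight at most $2\beta$. Since $|k|\le2$, pairs that involve such an element contribute at most $16\beta=\kappa^2/2$ to the sum in the hypothesis. So there are $s_0$ and $t_0$, each in a core, with $|k(s_0,t_0)|\ge\kappa/\sqrt2$.

Let $S_1$ and $S_2$ be the cores that contain them. Each has weight at least $(1-\beta)\beta\theta^{4r}\ge\theta^{4r+5}$. All the vectors have norm at most $1$, so for $s\in S_1$ and $t\in S_2$,
\[
|k(s,t)-k(s_0,t_0)|\le4u+2\theta\le\frac\kappa4 .
\]
Therefore $|k(s,t)|\ge\kappa/4\ge\theta^2$ on $S_1\times S_2$.
\end{proof}

\begin{thebibliography}{WSHV00}

\bibitem[ABL26]{ABL26} O.~Akresh, J.~Beckey, and F.~Leditzky. Tight universal bounds on quantum data hiding with multipartite Werner states. arXiv:2609.40332, 2026.

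\bibitem[ADLY26]{ADLY26} J.~Acharya, A.~Dharmavarapu, Y.~Liu, and N.~Yu. Near-optimal mixedness testing with Pauli measurements. arXiv:2608.18839, 2026.

\bibitem[AL15]{AL15} G.~Aubrun and C.~Lancien. Locally restricted measurements on a multipartite quantum system: data hiding is generic. \emph{Quantum Information and Computation}, 15, 2015. arXiv:1406.1959.

\bibitem[ARV09]{ARV09} S.~Arora, S.~Rao, and U.~Vazirani. Expander flows, geometric embeddings and graph partitioning. \emph{Journal of the ACM}, 56(2), 2009.

\bibitem[BOW19]{BOW19} C.~B\u{a}descu, R.~O'Donnell, and J.~Wright. Quantum state certification. In \emph{STOC}, 2019.

\bibitem[BPH15]{BPH15} F.~G. S.~L. Brand\~ao, M.~Piani, and P.~Horodecki. Generic emergence of classical features in quantum Darwinism. \emph{Nature Communications}, 6:7908, 2015.

\bibitem[CB26]{CB26} Y.~Cao and G.~Bai. Sharp transitions of copy complexity in local certification of typical pure states. arXiv:2611.34742, 2026.

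\bibitem[CLO22]{CLO22} S.~Chen, J.~Li, and R.~O'Donnell. Toward instance-optimal state certification with incoherent measurements. In \emph{COLT}, 2022.

\bibitem[CLS26]{CLS26} A.~Coladangelo, J.~Li, and J.~Slote. Robust quantum state certification and uncertainty principles for total influence. arXiv:2607.27184, 2026.

\bibitem[CLSW26]{CLSW26} A.~Coladangelo, J.~Li, J.~Slote, and E.~Wu. The power of two bases: Robust and copy-optimal certification of nearly all quantum states with few-qubit measurements. In \emph{STOC}, 2026. arXiv:2602.11616.

\bibitem[DLH$^+$26]{DLH26} Z.~Du, J.~Liu, E.~X. Huber, Z.-W. Liu, and X.~Ma. Certifying localizable quantum properties with constant sample complexity. \emph{Physical Review X}, 16:041027, 2026.

\bibitem[EW02]{EW02} T.~Eggeling and R.~F. Werner. Hiding classical data in multipartite quantum states. \emph{Physical Review Letters}, 89:097905, 2002.

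\bibitem[GHO26]{GHO26} M.~Gupta, W.~He, and R.~O'Donnell. Few single-qubit measurements suffice to certify any quantum state. In \emph{STOC}, 2026. arXiv:2506.11355.

\bibitem[HPS25]{HPS25} H.-Y. Huang, J.~Preskill, and M.~Soleimanifar. Certifying almost all quantum states with few single-qubit measurements. \emph{Nature Physics}, 21:1834--1841, 2025.

\bibitem[LW13]{LW13} C.~Lancien and A.~Winter. Distinguishing multi-partite states by local measurements. \emph{Communications in Mathematical Physics}, 323:555--573, 2013. arXiv:1206.2884.

\bibitem[Mon08]{Mon08} A.~Montanari. Estimating random variables from random sparse observations. \emph{European Transactions on Telecommunications}, 19(4):385--403, 2008.

\bibitem[MWW09]{MWW09} W.~Matthews, S.~Wehner, and A.~Winter. Distinguishability of quantum states under restricted families of measurements with an application to quantum data hiding. \emph{Communications in Mathematical Physics}, 291:813--843, 2009.

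\bibitem[PS70]{PS70} R.~T. Powers and E.~St{\o}rmer. Free states of the canonical anticommutation relations. \emph{Communications in Mathematical Physics}, 16:1--33, 1970.

\bibitem[QR21]{QR21} X.-L. Qi and D.~Ranard. Emergent classicality in general multipartite states and channels. \emph{Quantum}, 5:555, 2021.

\bibitem[RT12]{RT12} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{SODA}, 2012.

\bibitem[Sio58]{Sio58} M.~Sion. On general minimax theorems. \emph{Pacific Journal of Mathematics}, 8:171--176, 1958.

\bibitem[SST26]{SST26} J.~Seyfried, S.~Sen, and M.~Tomamichel. On the power of adaptivity in testing quantum states in fidelity. arXiv:2609.08733, 2026.

\bibitem[TDL01]{TDL01} B.~M. Terhal, D.~P. DiVincenzo, and D.~W. Leung. Hiding bits in Bell states. \emph{Physical Review Letters}, 86:5807, 2001.

\bibitem[VSPM01]{VSPM01} S.~Virmani, M.~F. Sacchi, M.~B. Plenio, and D.~Markham. Optimal local discrimination of two multipartite pure states. \emph{Physics Letters A}, 288:62--68, 2001.

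\bibitem[WSHV00]{WSHV00} J.~Walgate, A.~J. Short, L.~Hardy, and V.~Vedral. Local distinguishability of multipartite orthogonal quantum states. \emph{Physical Review Letters}, 85:4972, 2000.

\end{thebibliography}
\end{document}
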